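\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DL}{F_{\mathrm{DL}}}
\newcommand{\lex}{\mathrm{lex}}

\title{How many bits must an injective source code revise?\\
Pareto optimality and redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An injective code on source strings of all lengths has \emph{revision depth} at most $r$ if further source symbols can alter only the last $r$ bits of the current codeword. For the four-symbol Markov source of Dalai and Leonardi, their code has depth zero and expected block length $3n/2$. Della Fiore showed that it is Pareto-dominated by a shortlex code, which turns out to have unbounded depth. We prove that the least depth needed to dominate it is exactly one. The Dalai--Leonardi code is Pareto-optimal among all codes of depth zero, while an explicit code $F^*$ of depth one is never worse on average and satisfies
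\[
\EE[|F^*(X_1^n)|]=\tfrac32\,n-\frac{1+o(1)}{8\sqrt{6\pi n}}.
\]
We then consider memoryless sources on finite alphabets, and the least asymptotic redundancy per symbol $\rho_r$ at depth $r$. Although the encoder may use unlimited memory, $\rho_r>0$ for every $r$ unless the source is dyadic. On the other hand, $\rho_r$ decays at least doubly exponentially. For non-dyadic sources whose probabilities are integer powers of one number, such as the uniform ternary source, this is the true order: $\log(1/\rho_r)=\Theta(2^r)$.
\end{abstract}

\section{Introduction}
The symbol codes of classical noiseless coding are written from left to right: each source symbol adds some bits, and earlier bits are left alone \cite{CoverThomas}. Dalai and Leonardi \cite{DL} observed that, when some transitions are forbidden, such a code can be injective on all admissible strings and still have expected length below the block entropy. In their four-symbol example the first $n$ symbols have entropy $3n/2+1/2$ and are encoded with $3n/2$ bits on average. Della Fiore \cite{DF} proposed to compare injective codes in the Pareto sense, through their expected lengths at all blocklengths at once. He proved that a shortlex code dominates the Dalai--Leonardi code, saving at least $c/\sqrt n$ bits for every $c<\sqrt2/(18\sqrt\pi)$ and all large $n$.

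These two codes differ in a way that expected lengths do not record. A file kept in the Dalai--Leonardi code is updated by appending bits. A file kept in the shortlex code may have to be rewritten from its first bit. This raises the question of how much revision the improvement requires. We say that a code has \emph{revision depth} at most $r$ if all but the last $r$ bits of each codeword survive every continuation of the source. As always with injective codes, the decoder knows where the file ends, and must recover every symbol produced so far. We place no restriction on memory or computation.

Several neighbouring constraints have been studied. Kraft-type inequalities are known for symbol codes on constrained sources \cite{DL} and for finite-state encoders \cite{ZivLempel,Merhav}. A finite-state encoder with a final flush has bounded depth, but a code of bounded depth need not be finite-state. Almost instantaneous codes \cite{AIFV} limit the look-ahead of the decoder, and locally updatable codes \cite{VCT} limit the work needed to change a symbol within a block. Closest to our results on memoryless sources is the work of Shayevitz, Meron, Feder and Zamir \cite{SMFZ} on decoding delay, measured in source symbols. They show that the redundancy can decay exponentially with the delay, and that for almost all sources it decays no faster. We know of no earlier treatment of revision depth.

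Our first result is that no code of depth zero dominates the Dalai--Leonardi code. More precisely, for every such code $F$ on their source, either $\EE[|F(X_1^n)|]=3n/2$ for all $n$, or
\[
\EE[|F(X_1^n)|]>\tfrac32\,n
\]
at the first $n$ where equality fails (Theorem~\ref{thm:zero}). Our second result is that one revisable bit is enough. We construct a code $F^*$ of depth one with
\[
\EE[|F^*(X_1^n)|]\le\tfrac32\,n\quad(n\ge1),
\qquad
\tfrac32\,n-\EE[|F^*(X_1^n)|]\sim\frac1{8\sqrt{6\pi n}},
\]
where the inequality is strict except at $n=1,2,4$ (Theorem~\ref{thm:one}). This recovers the order $n^{-1/2}$ obtained in \cite{DF}, with a smaller constant.

For non-dyadic memoryless sources on finite alphabets, bounded depth costs much more: the loss is linear in $n$. Our third result (Theorem~\ref{thm:dms}) is that the least redundancy per symbol at depth $r$ satisfies
\[
0<\rho_r\le c_1\,p_{\max}^{\,2^r}
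\]
for every such source, with no exceptional set. Here $p_{\max}$ is the largest symbol probability. If moreover the symbol probabilities are integer powers of one number, then $\rho_r\ge2^{-c_22^r}$. The constants depend only on the source. We do not obtain a matching lower bound for the remaining non-dyadic sources.

After recalling the source, we treat depth zero as a problem of embedding one tree in another, and reduce it to a few generations of small forests. The code of depth one comes from two parsers that read the same bits and exchange codewords when they meet. The lower bounds for memoryless sources rest on an arithmetic obstruction. An efficient code must repeatedly halve a probability that is a sum of few string probabilities, and theorems on unit equations \cite{ESS} and on linear forms in logarithms \cite{Baker} limit how well this can be done.

\section{The Markov source and revision depth}
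Logarithms are binary unless written $\ln$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $\varnothing$ for the empty string. For a source $(X_i)_{i\ge1}$ put
\[
p(u):=\PP(X_1^{|u|}=u),\qquad K(u):=-\log p(u),
\]
and let $\mathcal A$ be the set of nonempty strings with $p(u)>0$. A \emph{code} is an injective map $F:\mathcal A\to\{0,1\}^+$. One code \emph{dominates} another if its expected length on $X_1^n$ is no larger for any $n$ and is smaller for some $n$.

\begin{definition}[Revision depth]
A code $F$ has \emph{depth at most $r$} if, whenever $u\preceq v$ are in $\mathcal A$, deleting the last $r$ bits of $F(u)$ leaves a prefix of $F(v)$. A word of length at most $r$ is deleted entirely. Codes of depth zero are called \emph{append-only}.
\end{definition}

Until Section~\ref{sec:dms} we work with the source of \cite[Sec.~II]{DL}. Its alphabet is $\{A,B,C,D\}$ and its first symbol is uniform. The next symbol is uniform on $\{A,C\}$ after $A$, on $\{B,D\}$ after $B$, and on the whole alphabet after $C$ or $D$. The code $\DL$ concatenates the words
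\[
A\mapsto0,\qquad B\mapsto1,\qquad C\mapsto01,\qquad D\mapsto10.
\]
It is injective on $\mathcal A$, it is append-only, and $\EE[|\DL(X_1^n)|]=3n/2$ \cite{DL}.

We give a string \emph{type $\alpha$} if it ends in $A$ or $B$, and \emph{type $\gamma$} if it ends in $C$ or $D$ or is empty. In the tree of admissible strings, an $\alpha$ has two equally likely children, of types $\alpha,\gamma$. A $\gamma$ has four equally likely children, of types $\alpha,\alpha,\gamma,\gamma$. By induction on the length of $u\in\mathcal A$,
\begin{equation}\label{eq:DLlength}
|\DL(u)|=K(u)-1\ \text{ for type }\alpha,\qquad |\DL(u)|=K(u)\ \text{ for type }\gamma.
\end{equation}

\begin{remark}[The shortlex code has unbounded depth]
The code of \cite{DF} lists $\mathcal A$ by cost $K$, then by length, then lexicographically, and assigns the nonempty binary words in shortlex order. By \cite[Lemma~2 and Proposition~1]{DF}, the strings of cost $k$ first receive the last $(\frac23+o(1))2^{k-1}$ words of length $k-1$. Take any $u\in\mathcal A$, extend it so that it ends in $C$, and keep appending $C$. The resulting strings $v$ have cost $k=2|v|-O(1)$. By \cite[Lemma~4]{DF}, only $k^{O(1)}2^{k/2}$ strings of cost $k$ have length at most $|v|$. So the codewords of these $v$ converge to $0101\cdots$, the binary expansion of $1/3$. If the depth were at most $r$, every codeword would be a prefix of $0101\cdots$ followed by at most $r$ bits. This is impossible, since all nonempty words are used.
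\end{remark}

\section{Append-only codes}
In this section we show that $\DL$ minimizes the sequence of expected lengths, in lexicographic order, among append-only codes. The argument is recursive, so we allow several roots.

Consider a forest with finitely many roots of equal mass and total mass one. Each vertex has type $\alpha$ or $\gamma$ and divides its mass equally among its children, whose types are as above. The roots form generation $0$.

\begin{definition}[Placements]
A \emph{placement} assigns distinct binary words, possibly including $\varnothing$, to the vertices, so that the word of a child extends that of its parent. The \emph{level} of a vertex is the length of its word. The \emph{profile} is the sequence of mass-weighted mean levels of generations $0,1,2,\dots$. A placement is \emph{optimal} if its profile is lexicographically least.
\end{definition}

Optimal placements exist by K\H{o}nig's lemma. Indeed, the optimal placements of generations $0,\dots,j$ form a finite nonempty set, and each restricts to an optimal placement of generations $0,\dots,j-1$. Also, lexicographic order is preserved by addition and by positive scaling. Hence, if a subforest lies on extensions of a word $w$ in an optimal placement and has these words to itself, then deleting the prefix $w$ gives an optimal placement of that subforest.

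Let $(a_j)$, $(g_j)$, $(b_j)$ and $(q_j)$ be the optimal profiles of the forests with roots
\[
(\alpha),\qquad(\gamma),\qquad(\alpha,\gamma),\qquad(\alpha,\alpha,\gamma,\gamma),
\]
respectively. An append-only code is a placement of $(\gamma)$ with its root on $\varnothing$, so our aim is to prove $g_j=3j/2$. The code $\DL$, and its restriction to strings starting with $A$ or $C$ with the first bit deleted, give
\begin{equation}\label{eq:upper}
(g_j)\le_{\lex}(0,\tfrac32,3,\tfrac92,\dots),\qquad
(b_j)\le_{\lex}(\tfrac12,2,\tfrac72,\dots).
\end{equation}
Using the shortest available words, we find $a_0=g_0=0$, $g_1=3/2$ and $b_0=1/2$. Hence $g_2\le3$. In an optimal placement of $(\alpha)$ the children of the root lie on $0$ and $1$, so
\begin{equation}\label{eq:a}
a_{j+1}=1+\tfrac12(a_j+g_j),\qquad a_1=1,\qquad a_2=\tfrac94.
\end{equation}

To compare placements of one generation, we choose a reference level $\ell$ and a unit of mass. The \emph{weight} of a vertex is its mass in that unit, and the \emph{score} of the generation is
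\[
\sum\text{weight}\cdot(\ell-\text{level}).
\]
The mean level is $\ell$ minus the unit times the score. The first lemma supplies the strict inequality on which the theorem depends.

\begin{lemma}[Four roots]\label{lem:four}
We have $q_0=1$, $q_1=11/4$ and $q_2>35/8$.
\end{lemma}

\begin{proof}
In an optimal placement three roots lie on $\varnothing,0,1$, and the fourth, say $t$, has level $2$. Thus $q_0=1$. By symmetry we may put $t$ on $00$.

\smallskip
\noindent\emph{Generation $1$.} Use reference level $3$ and unit $1/16$. The children of the $\alpha$ roots are four vertices of weight $2$, and the other eight vertices have weight $1$.

If $t$ is an $\alpha$, the three free words of length $2$ carry weight at most $2+2+1$. Only eleven words of length at most $3$ are free, so some vertex has level at least $4$. The score is at most $4$. If it equals $4$, then all words of length at most $3$ are occupied, together with exactly one word of length $4$.

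If $t$ is a $\gamma$, the free words of length $2$ carry weight at most $6$, and at least two children of $t$ have level at least $4$. Again the score is at most $4$. If it equals $4$, then all words of length $2$ are occupied, the children of $t$ have levels $3,3,4,4$, and the remaining five vertices have level $3$. Exactly one word $e$ of length $3$ is then free, and it does not begin with $00$.

Score $4$ is attained as follows. Put $\gamma,\alpha,\alpha,\gamma$ on $\varnothing,0,1,00$, and put their children on
\[
\{100,101,110,111\},\quad\{01,010\},\quad\{10,11\},\quad\{000,001,0000,0001\},
\]
respectively. Hence $q_1=3-4/16$.

\smallskip
\noindent\emph{Generation $2$.} Use reference level $5$ and unit $1/64$. Four vertices have weight $4$, and all others have weight at most $2$. If $t$ is an $\alpha$, fifteen words of length $4$ are free and no shorter word is. The score is then at most $4\cdot4+11\cdot2=38$.

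Suppose $t$ is a $\gamma$. Its grandchildren have weight at most $2$ and can use two words of length $4$. If both children of $t$ at level $3$ have type $\gamma$, each of these words carries weight at most $1$. Otherwise $t$ has a $\gamma$ child at level $4$, at least two of whose children have level at least $6$. In both cases the grandchildren of $t$ contribute at most $2$.

The other vertices cannot use words beginning with $00$. Their free words of length at most $4$ are $e$ and twelve words of length $4$. If $e$ does not carry weight $4$, they contribute at most $2\cdot2+4\cdot4+8\cdot2=36$. If it does, the parent of the vertex on $e$ is an $\alpha$ on the length-two prefix of $e$. Only the other child of this parent can use $e0$ or $e1$, so at most eleven of the twelve words are used. The contribution is then at most $4\cdot2+3\cdot4+8\cdot2=36$.

Thus the score never exceeds $38$, and $q_2\ge5-38/64>35/8$.
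\end{proof}

With two roots, an optimal placement puts one on $\varnothing$ and, up to symmetry, the other on $0$. We call them the \emph{upper} and the \emph{lower} root. Their descendants turn out not to mix.

\begin{lemma}[Separation]\label{lem:two}
In an optimal placement of two roots of any types, all children of the upper root lie on words beginning with $1$. Consequently generation $j\ge1$ has mean level
\begin{equation}\label{eq:two}
1+\tfrac12(x_j+y_{j-1}),
\end{equation}
where $x=a$ or $g$ according as the lower root is an $\alpha$ or a $\gamma$, and $y=b$ or $q$ according as the upper root is an $\alpha$ or a $\gamma$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:two} describes the best placement with the stated separation property, so only that property needs proof.

Suppose the upper root is an $\alpha$. The best levels for its children are $1,2$, and the best levels for the children of the lower root require both $00$ and $01$. These can be achieved together, and the property follows.

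Suppose the upper root is a $\gamma$. The free words of length at most $2$ are $1,10,11$, which only its own children can use, and $00,01$. Generation $1$ is optimal exactly when these five words are filled, the last two by vertices of largest mass, and all its other vertices have level $3$. Let $t$ be the child of the upper root that is not on $1,10,11$, and assume that its word begins with $0$.

Score generation $2$ with reference level $4$ and unit $1/32$. By \eqref{eq:a}, Lemma~\ref{lem:four} and $g_2\le3$, a separated placement with optimal generation $1$ scores $16$ if the lower root is an $\alpha$, and at least $4$ if it is a $\gamma$. We show that the assumed placement scores less. Its words beginning with $1$ contribute at most $6$ if $t$ is an $\alpha$, and at most $8$ if $t$ is a $\gamma$.

\smallskip
\noindent\emph{(i) The lower root is an $\alpha$.} We may put its $\alpha$ child on $00$ and its $\gamma$ child on $01$. Their children have weights $4$ and $2$, respectively, and $t$ has level $3$.

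If the word of $t$ extends $00$, the words beginning with $0$ contribute at most $4+2+2=8$. When $t$ is a $\gamma$ this drops to $6$, because two of its children have level at least $5$. The total is at most $14$.

If the word of $t$ extends $01$, the extensions of $00$ contribute at most $8$. Only five extensions of $01$ of length at most $4$ are free, and only one of them has length $3$. The extensions of $01$ must hold six vertices of weight $2$ if $t$ is an $\alpha$, and eight vertices if $t$ is a $\gamma$. They contribute at most $2-2$ or $2-3$, respectively. The total is at most $15$.

\smallskip
\noindent\emph{(ii) The lower root is a $\gamma$.} Nine words of length at most $4$ beginning with $0$ are free, and only one of them has length $3$. The words beginning with $0$ must hold fourteen vertices if $t$ is an $\alpha$, and sixteen if $t$ is a $\gamma$. The total is at most $6+2-5=3$ or $8+2-7=3$.

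Both cases contradict optimality.
\end{proof}

The two lemmas close the recursion.

\begin{theorem}[Optimality at depth zero]\label{thm:zero}
For every append-only code $F$ on the Dalai--Leonardi source,
\[
\bigl(\EE[|F(X_1^n)|]\bigr)_{n\ge1}\ \ge_{\lex}\ \bigl(\tfrac32n\bigr)_{n\ge1}.
\]
In particular, no append-only code dominates $\DL$.
\end{theorem}

\begin{proof}
In an optimal placement of $(\gamma)$, generation $1$ has levels $1,1,2,2$. Suppose that its two words of length $2$ begin with the same bit, say $0$. Score generation $2$ with reference level $3$ and unit $1/16$. The children of the three vertices on $0,00,01$ have total weight $12$ and share four words of length $3$. If the vertex on $1$ is an $\alpha$, the score is at most $4-(12-6)$. If it is a $\gamma$, the score is at most $2-(12-8)$. Both values are negative, contrary to $g_2\le3$.

Generation $1$ therefore splits by first bit into two forests with two roots each, and both are optimally placed. Let $i\in\{0,1,2\}$ be the number of upper roots of type $\gamma$. This is also the number of lower roots of type $\alpha$. For $j\ge1$ put
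\[
\sigma_j:=g_j+b_{j-1},\qquad \sigma'_j:=a_j+q_{j-1}.
\]
Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:g}
g_{j+1}=2+\tfrac14\bigl((2-i)\sigma_j+i\sigma'_j\bigr)\qquad(j\ge1).
\end{equation}
Since $\sigma_1=\sigma'_1=2$, we get $g_2=3$, and then $a_3=29/8$ by \eqref{eq:a}. By Lemma~\ref{lem:four}, $\sigma'_2=5$ and $\sigma'_3>8$. On the other hand, \eqref{eq:upper} gives $\sigma\le_{\lex}(2,5,8,\dots)$. Thus $\sigma<_{\lex}\sigma'$.

The profile \eqref{eq:g} with $i=0$ is attainable, so $g_{j+1}=2+\sigma_j/2$. Likewise, of the two profiles that \eqref{eq:two} allows for $(\alpha,\gamma)$, the optimal one is $b_j=1+\sigma_j/2$. Adding these identities gives $\sigma_{j+1}=\sigma_j+3$. Hence $\sigma_j=3j-1$ and $g_j=3j/2$ for all $j\ge1$.
\end{proof}

\section{A code that revises only its last bit}
The saving in \cite{DF} comes from giving the shorter codewords to the shorter strings among those of equal cost. We use the same idea, but only for strings whose codewords are adjacent in the binary tree. The first step is to arrange that strings of very different lengths have adjacent codewords.

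A \emph{pair} is a set of two admissible strings of the form $\{uA,uC\}$ or $\{uB,uD\}$, where $u$ may be empty. The pairs partition $\mathcal A$. We write $\pi^\alpha,\pi^\gamma$ for the members of a pair $\pi$. The children of $\pi^\alpha$ form one pair $\pi'$. Those of $\pi^\gamma$ form two pairs $\pi^{(0)},\pi^{(1)}$, the first of which ends in $A,C$.

For $i\in\{0,1\}$ put $\bar\imath=1-i$. \emph{Parser $i$} reads bits. Its states are pairs $\pi$ and starred pairs $\pi^*$, and its transitions are
\[
\pi\xrightarrow{\ i\ }\pi',\qquad
\pi\xrightarrow{\ \bar\imath\ }\pi^*,\qquad
\pi^*\xrightarrow{\ b\ }\pi^{(b)}\quad(b=0,1).
\]
Parser $0$ starts at $\{A,C\}$ and parser $1$ starts at $\{B,D\}$. Each pair $\pi$ is reached by exactly one parser $i$, on exactly one word $w$, which we call its \emph{address}. Both members of $\pi$ have cost $|w|+2$. Define
\[
G_0(\pi^\alpha):=w\,i,\qquad G_0(\pi^\gamma):=w\,\bar\imath\,i.
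\]
This map is injective: the last bit names the parser, and the preceding bits lead it to $\pi$ or to $\pi^*$. By \eqref{eq:DLlength}, $G_0$ has the same lengths as $\DL$.

\begin{definition}[The exchange code]
A word $w$ is a \emph{meeting} if, after reading it, the two parsers are in unstarred states $\pi_0,\pi_1$. Let $n_0(w),n_1(w)$ be the lengths of the strings in these pairs. At every meeting with $n_i<n_{\bar\imath}$, exchange the codeword $w\bar\imath i$ of $\pi_i^\gamma$ with the codeword $w\bar\imath$ of $\pi_{\bar\imath}^\alpha$. Call the resulting map $G$.
\end{definition}

\begin{lemma}[Depth of the exchange code]\label{lem:depth}
The map $G$ is a code of depth at most one.
\end{lemma}

\begin{proof}
Different meetings involve different pairs, so $G$ is injective. Let $\pi$ belong to parser $i$ and have address $w$. Then
\[
G(\pi^\alpha)\in\{wi,\ wi\bar\imath\},\qquad G(\pi^\gamma)\in\{w\bar\imath,\ w\bar\imath i\}.
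\]
In particular, each codeword extends the address of its pair. Proper extensions of $\pi^\alpha$ lie in pairs whose addresses extend $wi$, and proper extensions of $\pi^\gamma$ lie in pairs whose addresses extend $w\bar\imath$. Deleting the last bit of $G(\pi^\alpha)$ or $G(\pi^\gamma)$ leaves a prefix of $wi$ or $w\bar\imath$, respectively.
\end{proof}

The effect of the exchanges can be computed exactly, because the meetings along a random binary sequence form a renewal process.

\begin{lemma}[Generating function of the saving]\label{lem:gf}
We have
\[
\sum_{n\ge1}\Bigl(\tfrac32n-\EE[|G(X_1^n)|]\Bigr)z^n=\frac{z^2\,U_0(z)}{4(2+z)},
\qquad
U_0(z)=\sqrt{\frac{4-z}{(1-z)(4+3z+z^2)}}.
\]
The coefficient of $z$ in $U_0$ is zero, and all its other coefficients are positive.
\end{lemma}

\begin{proof}
Feed both parsers the same fair bits, starting at a meeting. The first bit stars exactly one of them, each with probability $1/2$. While one parser is starred, the next bit removes its star and, with probability $1/2$, stars the other. Otherwise that bit produces a meeting. So the number $j\ge1$ of words strictly between consecutive meetings has law $2^{-j}$.

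The length of a parser's pair grows by one whenever the parser enters an unstarred state. The increments of $n_0,n_1$ between meetings are therefore $\lceil j/2\rceil+1$ and $\lfloor j/2\rfloor+1$, in uniformly random order. With $z=xy$, their generating function is $z(x+y+z)/(4-z)$. Thus
\[
U:=\sum_{w\text{ a meeting}}2^{-|w|}x^{n_0(w)-1}y^{n_1(w)-1}
=\frac{4-z}{P-z(x+y)},\qquad P:=4-z-z^2.
\]
Write $U=U_0(z)+\sum_{k\ge1}U_k(z)(x^k+y^k)$. The diagonal part is
\[
U_0=(4-z)\sum_{j\ge0}\binom{2j}{j}\frac{z^{3j}}{P^{2j+1}}=\frac{4-z}{\sqrt{P^2-4z^3}}.
\]
Since $P^2-4z^3=(1-z)(4-z)(4+3z+z^2)$, this is the stated function. Its expansion begins $1+z^2/4+\cdots$. Every coefficient of degree at least two is positive, because a single step with even $j$ contributes to it.

An exchange at $w$ saves $2^{-|w|-2}$ bits on average at blocklength $\min(n_0,n_1)$, and loses the same amount at blocklength $\max(n_0,n_1)$. The required series is therefore $\frac z2(\Sigma_1-\Sigma_2)$, where
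\[
\Sigma_1:=\sum_{k\ge1}U_k,\qquad\Sigma_2:=\sum_{k\ge1}z^kU_k.
\]
These sums converge formally, since $z^k$ divides $U_k$. The formula for $U$ gives $PU_k=zU_{k-1}+z^2U_{k+1}$ for $k\ge1$. Summing over $k$, without and with the factor $z^k$, we obtain
\[
P\Sigma_1=z(U_0+\Sigma_1)+z^2(\Sigma_1-U_1),\qquad
P\Sigma_2=z^2(U_0+\Sigma_2)+z(\Sigma_2-zU_1).
\]
Subtraction yields $2(1-z)(2+z)(\Sigma_1-\Sigma_2)=z(1-z)U_0$, which proves the formula.
\end{proof}

The code $G$ does not yet dominate $\DL$, since it loses $1/16$ bit at $n=3$. We remove the oscillation by starting $G$ at a random time. If $u=u'v$, where $u'$ ends at the first occurrence of $C$ or $D$ and $v$ is nonempty, put
\[
F^*(u):=\DL(u')\,G(v).
\]
For all other $u\in\mathcal A$ put $F^*(u):=\DL(u)$.

\begin{theorem}[One revisable bit suffices]\label{thm:one}
The map $F^*$ is a code of depth one for the Dalai--Leonardi source. Its expected length equals $3n/2$ for $n\in\{1,2,4\}$ and is smaller for every other $n\ge1$. Moreover,
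\[
\EE[|F^*(X_1^n)|]=\frac32\,n-\frac{1+o(1)}{8\sqrt{6\pi n}}.
\]
\end{theorem}

\begin{proof}
The strings $u'$ are $A^jC$ and $B^jD$ with $j\ge0$. Their codewords $0^{j+1}1$ and $1^{j+1}0$ form a prefix-free set, and none is a prefix of the codeword of any $A^k$ or $B^k$. By Lemma~\ref{lem:depth}, $F^*$ is injective and has depth at most one.

The first $C$ or $D$ occurs at time $j\ge1$ with probability $2^{-j}$, and the source then starts afresh. By Lemma~\ref{lem:gf},
\[
\sum_{n\ge1}\Bigl(\tfrac32n-\EE[|F^*(X_1^n)|]\Bigr)z^n
=\frac z{2-z}\cdot\frac{z^2U_0(z)}{4(2+z)}
=\frac{z^3}{16}\cdot\frac{U_0(z)}{1-z^2/4}.
\]
The coefficients vanish for $n=1,2,4$ and are positive for all other $n\ge1$. By Theorem~\ref{thm:zero}, the depth is therefore exactly one.

The series equals $f(z)/\sqrt{1-z}$, where $f$ is analytic in $|z|<2$ and $f(1)=\frac1{12}\sqrt{3/8}=1/(8\sqrt6)$. Its coefficients are thus asymptotic to $f(1)/\sqrt{\pi n}$ \cite[Ch.~VI]{FS}.
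\end{proof}

\begin{remark}[Implementation]
Apart from a finite amount of state, the encoder of $F^*$ needs only the counter $n_0-n_1$. It performs a bounded number of counter operations per source symbol.
\end{remark}

\section{Memoryless sources}\label{sec:dms}
Now let the source be memoryless, with positive symbol probabilities $p_1,\dots,p_d$, where $d\ge2$, and with entropy $h$. It is \emph{dyadic} if every $p_i$ is an integer power of $2$. It is \emph{lattice} if every $p_i$ is an integer power of one number $\theta\in(0,1)$. Define
\[
\rho_r:=\inf_F\ \liminf_{n\to\infty}\Bigl(\frac1n\EE[|F(X_1^n)|]-h\Bigr),
\]
where $F$ ranges over codes of depth at most $r$. Injectivity and the asymptotic equipartition property give, for every code,
\begin{equation}\label{eq:aep}
\PP\bigl(|F(X_1^n)|\le(h-\xi)n\bigr)\to0\qquad(\xi>0).
\end{equation}
Hence $\rho_r\ge0$. Without a depth constraint, the shortlex code has expected length at most $nh+O(\log n)$, because only $O(k2^k)$ strings have cost at most $k$. Thus $\rho_r$ is the price of limiting revision.

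We begin with the upper bound, which is a variant of arithmetic coding. A standard arithmetic coder counts the bits it must postpone while its interval straddles a midpoint \cite{WNC}. We keep a similar count, of source symbols, in binary in the $r$ revisable bits.

\begin{proposition}[A pointwise upper bound]\label{prop:upper}
Let $r\ge0$ and $\varepsilon=p_{\max}^{\,2^r}$. There is a code of depth at most $r$ such that
\[
|F(u)|\le\frac{K(u)}{1-\log(1+\varepsilon)}+r\qquad(u\in\mathcal A).
\]
\end{proposition}

\begin{proof}
We attach a finite list of source strings to each binary word, starting with the list $(\varnothing)$ at the empty word. Lay out the list of $w$ as consecutive half-open intervals of lengths $p(u)$, and let $M_w$ be their total length. Repeat the following step $2^r$ times. Take the string $u$ whose interval contains the midpoint, replace it by its $d$ children, and let $F(u)$ be $w$ followed by the $r$-bit index of the repetition.

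Afterwards the interval containing the midpoint has length at most $\varepsilon M_w$. Cut the list at the endpoint of this interval nearer to the midpoint, and give the two parts to $w0$ and $w1$. Their masses lie between $(1-\varepsilon)M_w/2>0$ and $(1+\varepsilon)M_w/2$. Hence $M_w\le((1+\varepsilon)/2)^{|w|}$.

A string that is not replaced at any word of length less than $k$ has a prefix in the list of a word of length $k$. Its probability is then at most $((1+\varepsilon)/2)^k$. So every string $u$ is replaced at some word $w$, which is unique. The inequality $p(u)\le M_w$ gives the length bound. Distinct strings receive distinct words, and only the empty string can receive the empty word. Extensions of $u$ are replaced at words having $w$ as a prefix, so the depth is at most $r$.
\end{proof}

For the lower bounds, fix a code $F$ of depth at most $r$ and put
\[
N:=2^{r+1},\qquad m:=dN.
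\]
For each nonempty $u'\preceq u$, delete the last $r$ bits of $F(u')$. All the resulting words are prefixes of $F(u)$. Let $s(u)$ be the longest one, and put $s(\varnothing)=\varnothing$. Then $s$ preserves the prefix order, and $F(u)$ consists of $s(u)$ and at most $r$ further bits. By injectivity, $s$ takes each value at most $N$ times. It follows that $s(X_1^n)$ increases to an infinite binary sequence $Y$.

Let $S_w$ be the set of prefix-minimal strings $u$ with $w\preceq s(u)$. Then
\[
\mu(w):=\PP(w\preceq Y)=\sum_{u\in S_w}p(u).
\]
The sets $S_{wv}$ with $|v|=t$ are disjoint. An element of $S_{wv}\setminus S_w$ has a parent that $s$ maps to $wv'$, for some proper prefix $v'$ of $v$. Counting these parents gives
\begin{equation}\label{eq:count}
\sum_{|v|=t}|S_{wv}|\le|S_w|+m2^t,
\qquad\text{and}\qquad
|S_w|\le m|w|\quad(w\ne\varnothing).
\end{equation}
Call $w$ \emph{light} if $1\le|S_w|\le4m$. When $\mu(w)>0$, define the entropy deficit
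\[
\delta_t(w):=t-H\bigl(Y_{|w|+1}^{|w|+t}\,\big|\,Y_1^{|w|}=w\bigr).
\]
It is nonnegative and nondecreasing in $t$. The next lemma shows that it suffices to bound this deficit at light words.

\begin{lemma}[From local deficit to redundancy]\label{lem:reduce}
Let $T\ge1$ and $0<\delta\le1$, and suppose that $\delta_T(w)\ge\delta$ for every light $w$. Then
\[
\liminf_{n\to\infty}\Bigl(\frac1n\EE[|F(X_1^n)|]-h\Bigr)\ge\Bigl(\frac{h\eta}{1+h}\Bigr)^2,
\qquad \eta:=\frac{\delta}{2T\log(4m)}.
\]
\end{lemma}

\begin{proof}
Put
\[
\Delta_k:=k-H(Y_1^k),\qquad \Lambda_k:=\EE[\log|S_{Y_1^k}|]\ge0,\qquad f_k:=\PP(Y_1^k\text{ is light}).
\]
The increments of $\Delta_k$ lie in $[0,1]$, and $\EE[\delta_t(Y_1^k)]=\Delta_{k+t}-\Delta_k$. By the log-sum inequality and \eqref{eq:count},
\[
\EE\bigl[\log|S_{Y_1^{k+2}}|\,\big|\,Y_1^k=w\bigr]\le\log\bigl(|S_w|/4+m\bigr)+\delta_2(w).
\]
The logarithm on the right is at most $\log|S_w|-1$ if $w$ is not light, and at most $\log(4m)-1$ if it is. Therefore
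\[
\Lambda_{k+2}-\Lambda_k\le-1+f_k\log(4m)+\Delta_{k+2}-\Delta_k.
\]
The hypothesis gives $\delta f_k\le\Delta_{k+T}-\Delta_k$. Summing over $k<\ell$, we obtain
\[
\ell-O(1)\le\Bigl(\frac{T\log(4m)}\delta+2\Bigr)\Delta_\ell\le\frac{\Delta_\ell}\eta.
\]

Let $\tau_k\le Nk$ be the first $n$ with $|s(X_1^n)|\ge k$. Then $X_1^{\tau_k}\in S_{Y_1^k}$, so Wald's identity and \eqref{eq:count} give
\begin{equation}\label{eq:wald}
h\,\EE[\tau_k]=H(X_1^{\tau_k})\le H(Y_1^k)+\log(mk)\le(1-\eta+o(1))k.
\end{equation}
Put $L_n=|F(X_1^n)|$ and $\zeta=h\eta/(1+h)$. Suppose that $\EE[L_n]/n\to h+\beta$ along a subsequence, with $\beta<\zeta^2$. By \eqref{eq:aep}, the negative part of $L_n/n-h$ has mean tending to zero. For $k=\lceil(h+\zeta)n\rceil$, Markov's inequality then gives $\PP(L_n\ge k)\le\beta/\zeta+o(1)$. Since $L_n<k$ implies $\tau_k>n$, \eqref{eq:wald} yields
\[
h(1-\zeta)<h(1-\beta/\zeta)\le(1-\eta)(h+\zeta)\le h-h\eta+\zeta=h(1-\zeta),
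\]
a contradiction.
\end{proof}

We now come to the arithmetic part. In a non-dyadic source some $\log p_i$ is irrational. Otherwise, for a suitable integer $q$, each $p_i$ would be an integer power of $2$ times one of $1,2^{1/q},\dots,2^{(q-1)/q}$. These numbers are linearly independent over $\mathbb Q$, so positivity and $\sum p_i=1$ would force the source to be dyadic.

We use the theorem of Evertse, Schlickewei and Schmidt \cite[Theorem~1.1]{ESS}. If $\Gamma$ is a subgroup of $(\mathbb C^\times)^j$ of finite rank $R$, then $y_1+\dots+y_j=1$ has at most $\exp((6j)^{3j}(R+1))$ solutions in $\Gamma$ with no vanishing nonempty subsum. It is essential here that the bound depends on $\Gamma$ only through its rank.

\begin{lemma}[A deficit for every non-dyadic source]\label{lem:all}
If the source is not dyadic, there are $T\ge1$ and $\delta>0$, depending only on the source and on $r$, such that $\delta_T(w)\ge\delta$ for every light $w$.
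\end{lemma}

\begin{proof}
Let $w$ be light. For $u\in S_w$, let $\varphi_u$ be the law of the $T$ bits of $Y$ following $w$, given that the source starts with $u$. These bits are determined by the next $NT$ source symbols. So, for fixed $T$, only finitely many sets $\{\varphi_u:u\in S_w\}$ arise as $F$ and $w$ vary. The law defining $\delta_T(w)$ is a convex combination of the $\varphi_u$. By compactness, it suffices to find $T$, depending only on the source and $r$, for which no such combination can be uniform.

Suppose that $\sum_ux_u\varphi_u$ is uniform. Draw $U\in S_w$ with probabilities $x_u$, and continue it with independent source symbols $Z_1,Z_2,\dots$. The $T$ output bits $V_1^T$ following $w$ are then uniform. For $u\in S_w$ and a source string $z$, put $\nu(uz):=x_up(z)$. For each binary word $v$ of length $t\le T$,
\begin{equation}\label{eq:unit}
\sum_{u'\in S_{wv}}2^t\nu(u')=1.
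\end{equation}
Discard the zero terms. The others are positive, so no subsum vanishes. They lie in the group generated by $2$, the $p_i$ and the nonzero $x_u$, whose rank is at most $1+d+4m$. By the quoted theorem, the terms of all equations \eqref{eq:unit} with $|S_{wv}|\le10m$ belong to one set $E$ of at most $Q$ positive numbers, where $Q$ depends only on $m$ and $d$.

Let $J$ be the number of pairs $(t,n)$ with $1\le t\le T$, $0\le n\le NT$ and
\[
2^tx_U\,p(Z_1^n)\in E.
\]
For each $t$, some string $UZ_1^n$ with $n\le NT$ belongs to $S_{wV_1^t}$. By \eqref{eq:count}, $\EE[|S_{wV_1^t}|]\le5m$, so this set has at most $10m$ elements with probability at least $1/2$. Hence $\EE[J]\ge T/2$.

To bound $J$ from above, fix a $\mathbb Q$-linear map $\lambda:\mathbb R\to\mathbb R$ with $\lambda(1)=0$ and $\lambda(\log p_i)\ne0$ for some $i$. Then $W_n:=\lambda(\log p(Z_1^n))$ is a random walk independent of $U$. Its step is either a nonzero constant or nondegenerate. In the latter case $\sup_y\PP(W_n=y)=O(n^{-1/2})$, by the Kolmogorov--Rogozin inequality \cite[Ch.~III]{Petrov}. In both cases, the expected number of visits to any given point by time $NT$ is $O(\sqrt{NT})$, with a constant depending only on the source.

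Given $n$ and $e\in E$, the equation $2^tx_Up(Z_1^n)=e$ holds for at most one $t$, and it forces $W_n=\lambda(\log(e/x_U))$. Thus $\EE[J]=O(Q\sqrt{NT})$. This contradicts $\EE[J]\ge T/2$ once $T$ is large enough in terms of the source and $r$.
\end{proof}

For lattice sources we can replace compactness by a count of digit patterns. We need Baker's theorem \cite[Theorem~3.1]{Baker} in the following form. If $\theta>0$ is algebraic, then every nonzero number $j\ln2+b\ln\theta$ with $j,b\in\mathbb Z$ has absolute value at least $\max(|j|,|b|,2)^{-c}$, where $c$ depends only on $\theta$.

\begin{lemma}[A quantitative deficit]\label{lem:lattice}
For a non-dyadic lattice source, Lemma~\ref{lem:all} holds with $T\le2^{cm}$ and $\delta\ge2^{-cm}$, where $c$ depends only on the source.
\end{lemma}

\begin{proof}
The base $\theta$ is algebraic because $\sum p_i=1$, and $\log\theta$ is irrational. Hence there is $\kappa\ge1$ such that
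\begin{equation}\label{eq:baker}
|j\ln2+b\ln\theta|\ge T^{-\kappa}\qquad(T\ge2,\ 1\le j\le T,\ b\in\mathbb Z).
\end{equation}
Indeed, the left side is at least $1$ unless $|b|=O(T)$, and in that range Baker's theorem applies.

Take $T=2^{Mm}$, with an integer $M$ to be chosen. Let $R$ be the least positive integer with $10m\theta^R\le T^{-\kappa}/2$, so that $R=O(Mm)$. The number of multisets of at most $10m$ elements of $\{0,\dots,R-1\}$ is
\[
\binom{R+10m}{10m}\le(c'M)^{10m},
\]
where $c'$ depends only on the source. Fix $M$, independently of $m$, so that this is less than $T/4$. Put $\varepsilon=T^{-\kappa}/16$ and $\delta=\varepsilon^2/32$.

Suppose that $w$ is light and $\delta_T(w)<\delta$. For a uniform word $v\in\{0,1\}^T$ and $1\le t\le T$, let
\[
\psi_t:=2^t\mu(wv_1^t)/\mu(w).
\]
Pinsker's inequality gives $\EE[|\psi_t-1|]\le\sqrt{2\delta}=\varepsilon/4$, and \eqref{eq:count} gives $\EE[|S_{wv_1^t}|]\le5m$. So, for each $t$, with probability at least $1/4$ we have both
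\[
|\psi_t-1|\le\varepsilon\qquad\text{and}\qquad|S_{wv_1^t}|\le10m.
\]
Fix $v$ for which this holds at $T/4$ or more times $t$. At each of these times, factor out the largest term of $\mu(wv_1^t)$ and write
\[
\mu(wv_1^t)=\theta^{b_t}\omega_t.
\]
Here $b_t\in\mathbb Z$, and $\omega_t\ge1$ is a sum of at most $10m$ nonnegative integer powers of $\theta$. Two of these times, say $t<t'$, have the same multiset of exponents below $R$ in this sum. Thus $|\ln\omega_t-\ln\omega_{t'}|\le10m\theta^R$, and
\[
\bigl|(t'-t)\ln2+(b_{t'}-b_t)\ln\theta\bigr|
\le|\ln\psi_t|+|\ln\psi_{t'}|+10m\theta^R
\le4\varepsilon+\tfrac12T^{-\kappa}<T^{-\kappa}.
\]
This contradicts \eqref{eq:baker}.
\end{proof}

Combining these estimates gives the last result.

\begin{theorem}[Redundancy at bounded depth]\label{thm:dms}
Consider a memoryless source with $d\ge2$ letters of positive probability. There are constants $c_1,c_2>0$, depending only on the source, such that the following hold for every $r\ge0$.
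\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\rho_r=0$ if and only if the source is dyadic.
\item $\rho_r\le c_1\,p_{\max}^{\,2^r}$.
\item If the source is lattice and not dyadic, then $\rho_r\ge2^{-c_22^r}$.
\end{enumerate}
In particular, $\log(1/\rho_r)=\Theta(2^r)$ as $r\to\infty$ for every non-dyadic lattice source. This includes every uniform source whose alphabet size is not a power of two.
\end{theorem}

\begin{proof}
For a dyadic source, a prefix code with lengths $-\log p_i$ gives an append-only code of expected length $nh$. For any other source, Lemmas~\ref{lem:reduce} and~\ref{lem:all} give a positive lower bound on the redundancy that does not depend on the code. This proves (i). Part (ii) follows from Proposition~\ref{prop:upper} and $\EE[K(X_1^n)]=nh$. Part (iii) follows from Lemmas~\ref{lem:reduce} and~\ref{lem:lattice}, since $m=d2^{r+1}$.
\end{proof}

\begin{remark}[Two questions left open]
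Theorem~\ref{thm:zero} does not exclude an append-only code that is worse than $\DL$ at one blocklength and better at a later one. We do not know whether such a code exists. We also do not know whether Theorem~\ref{thm:dms}(iii) holds for every non-dyadic source.
\end{remark}

\end{document}
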